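\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\he}{\widehat e}

\title{Quasi-optimal learning of tree tensor networks\\ with respect to all dimension trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error bound of Haberstich, Nouy and Perrin for the active learning of tree tensor networks compares the output with the best network on a tree supplied by the user. We prove a bound that compares it with the best network on any binary tree. For a fixed rank $r$ and an arbitrary square-integrable function of $d$ variables, polynomially many rough principal component analyses yield a tree on which rank $r^3$ attains the best rank-$r$ error over all trees, up to a factor $d^{O(\log d)}$. The factor becomes polynomial if time $\exp(d^\gamma)$ is allowed, for any $\gamma>0$. No spectral gap, genericity or uniqueness of the tree is assumed. The resulting learning algorithm uses polynomially many evaluations under a moment condition, and quasi-polynomially many for any bounded function.
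\end{abstract}

\noindent\textbf{Keywords:} tree tensor networks, tree adaptation, principal component analysis, active learning, oracle inequality

\section{Introduction}

A function $u$ of many variables can be recovered from a moderate number of evaluations only if it has some structure. Tree tensor networks exploit low ranks: a tree $T$ over $D=\{1,\dots,d\}$ lists groups of variables, and each group is required to interact with its complement through a few functions \cite{Hack,Gras}. The choice of $T$ is decisive, since a function with bounded ranks on one tree can have exponentially large ranks on another.

For a given tree, approximations can be built by cross interpolation \cite{OT,Qin} or by successive principal component analyses (PCA) \cite{Nouy}. Haberstich, Nouy and Perrin \cite[Theorem 3.3]{HNP} combine PCA with optimal least squares. Assuming that each empirical PCA is quasi-optimal, they bound the expected squared error by a multiple of the best squared error on $T$. The constant is exponential in the depth of $T$. If $T$ is badly chosen, the bound gives no information.

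Less is known when the tree must be found. The pairing strategies of \cite{BG} and \cite[Section 4]{HNP} and the stochastic search of \cite{GNC} are heuristic. Penalized empirical risk minimization satisfies oracle inequalities over trees \cite{MN}, but it comes with no efficient minimization procedure, and exhaustive search examines $2^{d-1}-1$ matricizations. Cohen \cite{Cohen} recovers the tree of an exact quantum tree tensor network, provided that a known gap separates every wrong merge from the low-rank ones. This excludes functions with several good trees. Baba and Owhadi \cite[Theorem 3.4]{BO} show that exponentially many spectra are needed to come within a factor $d^2/20$ of the optimal storage. Their examples have exponentially large ranks.

We show that the situation is different for a fixed rank $r$. Let $E_r(u)$ be the distance from $u$ to the networks of rank at most $r$ on all binary trees. We construct a tree $\widehat T$ such that, at each of its nodes, the error of $u$ at rank $r^3$ is at most $d^{C\log d}(E_r(u)+\tau)$. The cost is polynomial in $d$ and $\log(1/\tau)$, counting as one operation the estimation of a PCA error up to a constant factor and an additive error $\tau$. This holds for every $u\in L^2_\mu$ of norm at most one. We deduce error bounds of the form of \cite[Theorem 3.3]{HNP} in which the right-hand side is minimized over all trees, and in which the assumption on the empirical PCA is replaced by a condition on $u$. The price is a larger rank, more evaluations and a quasi-polynomial constant, see Remark \ref{rem:limits}.

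The combinatorial scheme comes from algorithms for graph widths. Indexing maximal sets by a few terminals follows Oum and Seymour \cite{OS}, see also \cite{OSo}, and splitting the terminals of a set recursively follows Robertson and Seymour \cite{RS}. Those arguments rest on integer-valued submodular functions. PCA errors are real numbers, and even the logarithm of the exact rank is not submodular \cite{CHLW}. Our substitute is Theorem \ref{th:witness}, which says that the errors of a network across any group of variables are witnessed by boundedly many variables. It can be seen as a quantitative counterpart of rank concentration in algebraic complexity \cite{ASS}.

Section \ref{sec:pca} introduces PCA errors and their estimation. Section \ref{sec:learn} describes the learning algorithm and states the error bounds. Section \ref{sec:tree} constructs the tree. The analytic proofs are gathered in the appendix.

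\section{Principal component analysis of multivariate functions}\label{sec:pca}

Let $d\ge2$, let $\mu=\mu_1\otimes\dots\otimes\mu_d$ be a probability measure and let $\|\cdot\|$ be the norm of $L^2_\mu$. We fix an integer $r\ge1$ and set
\[
\rho=r^2,\qquad R=r^3 .
\]
The letter $C$ denotes constants that depend only on $r$, and $a\lesssim a'$ means $a\le d^Ca'$. Logarithms are in base $2$.

\subsection{Errors and volumes}

For $\alpha\subset D$, let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $w\in L^2_\mu$, seen as a function of $(x_\alpha,x_{\alpha^c})$. The number of nonzero ones is the $\alpha$-rank of $w$. We allow $\alpha=\emptyset$ and $\alpha=D$. Put
\[
e_k^\alpha(w)^2=\sum_{i>k}\sigma_i^2,\qquad
\vol_k^\alpha(w)^2=\sum_{i_1<\dots<i_k}\sigma_{i_1}^2\cdots\sigma_{i_k}^2,\qquad \vol_0^\alpha(w)=1 .
\]
The error $e_k^\alpha(w)=e_k^{\alpha^c}(w)$ is the distance from $w$ to the functions of $\alpha$-rank at most $k$, so it is $1$-Lipschitz in $w$. We use the following inequalities, familiar from volume sampling \cite{DRVW}:
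\begin{equation}\label{eq:vol}
\vol_{k+1}^\alpha\le \vol_k^\alpha\, e_k^\alpha\le\sqrt{k+1}\,\vol_{k+1}^\alpha .
\end{equation}
The first holds because the largest of $k+1$ distinct indices exceeds $k$. The second holds because $\sum_{i\notin I}\sigma_i^2\ge (e_k^\alpha)^2$ whenever $\#I=k$.

\subsection{Estimation of the errors}

Let $\|u\|\le1$ and $0<\tau\le1/2$. Set $c_0=6\sqrt{R+1}$ and $\Theta=\{\tau,2\tau,4\tau,\dots\}\cap[0,2c_0]$. An estimate $\he_k^\alpha\in\Theta$ is \emph{valid} if
\begin{equation}\label{eq:valid}
e_k^\alpha(u)+\tau\le\he_k^\alpha\le c_0\big(e_k^\alpha(u)+\tau\big).
\end{equation}
Obtaining valid estimates from few evaluations requires an assumption, since $u$ could be supported on a tiny set. We consider two alternatives.
\begin{itemize}
\item[(B)] $|u|\le1$.
\item[(M)] For every $\alpha$, every $f$ in the closed span of the left singular functions of $u$ with nonzero singular values satisfies $\|f\|_{L^4}\le\kappa\|f\|_{L^2}$, where $\kappa\ge1$.
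\end{itemize}
For instance, a trigonometric polynomial with $N$ terms satisfies (M) with $\kappa=N^{1/4}$, whatever its frequencies.

\begin{lemma}\label{lem:est}
For $k\le R$ and $0<\eta<1$, an estimate $\he_k^\alpha$ that is valid with probability at least $1-\eta$ can be computed from $C(\tau\eta)^{-8}$ evaluations under (B), and from $C\kappa^{C}/\eta$ evaluations under (M).
\end{lemma}

The proof is in Appendix \ref{app:est}.

\section{Learning tree tensor networks using PCA}\label{sec:learn}

\subsection{Dimension trees and tree tensor networks}

All our dimension trees are binary: the root is $D$, the leaves are the singletons, and every other node is the disjoint union of its two sons. Let $\mathcal T_r^T$ be the set of $v\in L^2_\mu$ whose $\alpha$-rank is at most $r$ for all $\alpha\in T$. Our benchmark is
\[
E_r(u)=\min_T\inf_{v\in\mathcal T_r^T}\|u-v\| .
\]
By the hierarchical singular value decomposition \cite{Gras,Hack}, $E_r(u)^2\le\min_T\sum_{\alpha\in T}e_r^\alpha(u)^2$.

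We are given feature spaces $V_\nu\subset L^2_{\mu_\nu}$ of dimension at most $m$, with orthonormal bases, and we set $V=\bigotimes_\nu V_\nu$. For a subspace $U\subset L^2_{\mu_\alpha}$, $\cP_U$ is the orthogonal projection onto $U\otimes L^2_{\mu_{\alpha^c}}$. The discretization error is $e_{\rm dis}^2=\sum_\nu\|u-\cP_{V_\nu}u\|^2$.

\subsection{Description of the algorithm}

We first select a tree by the method of Section \ref{sec:tree}. We then follow the leaves-to-root scheme of \cite{Nouy,HNP}. At an interior node $\alpha$ with sons $\beta,\gamma$, set $V_\alpha=\widehat U_\beta\otimes\widehat U_\gamma$. For $\alpha\ne D$, let $\widehat U_\alpha\subset V_\alpha$ be an empirical principal subspace of dimension $\min(R,\dim V_\alpha)$. The output $u^\star$ is an empirical projection of $u$ onto $V_D$. These operations use a sample size $z$ and fresh samples, as follows.

Under (B), let $\varphi$ be the vector of orthonormal basis functions of $V_\alpha$. We average $z$ independent copies of
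\begin{equation}\label{eq:cov}
u(X,Y)\,u(X',Y)\,\varphi(X)\varphi(X')^T,\qquad (X,X',Y)\sim\mu_\alpha\otimes\mu_\alpha\otimes\mu_{\alpha^c},
\end{equation}
symmetrize, and take the dominant eigenspace. The coefficients of $u^\star$ are the average of $z$ copies of $u(X)\varphi(X)$ with $X\sim\mu$.

Under (M), we use the boosted least-squares projection $Q_\alpha$ onto $V_\alpha$ \cite{Boost}, recalled in \cite[Section 2.2]{HNP}. It is linear, it uses $O(n\log 2n)$ random points with $n=\dim V_\alpha$, and it satisfies $\E\|f-Q_\alpha f\|^2\le C_1\operatorname{dist}(f,V_\alpha)^2$ with an absolute constant $C_1$. We take the principal subspace of $z$ independent copies of $Q_\alpha u(\cdot,Y)$, and $u^\star=Q_Du$.

\subsection{Error analysis}

The main result concerns the selection of the tree.

\begin{theorem}\label{th:tree}
Let $u\in L^2_\mu$ with $\|u\|\le1$, and let $b$ be an integer with $1\le b\le\log d$. The deterministic algorithm of Section \ref{sec:tree} uses at most $(d\log(1/\tau))^{C4^b}$ operations and estimates $\he_k^\alpha$ with $k\le R$. If these estimates are valid, it returns a tree $\widehat T$ of depth at most $C2^b\log d$ such that
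\[
\max_{\alpha\in\widehat T}e_{r^3}^\alpha(u)\le d^{\,C(\log d)/b}\,\big(E_r(u)+\tau\big).
\]
\end{theorem}

For $b=1$ the cost is polynomial. For $b$ equal to a small multiple of $\log d$ the factor is polynomial, and the cost is $(d\log(1/\tau))^{Cd^\gamma}$ with $\gamma>0$ as small as desired.

The second stage is analysed by standard arguments, given in Appendix \ref{app:fixed}.

\begin{lemma}\label{lem:fixed}
Run the second stage on a tree $T$ of depth $p$, and let $\Delta^2=\sum_{\alpha\in T}e_R^\alpha(u)^2+e_{\rm dis}^2$.
\begin{itemize}
\item[(i)] Under (B), $\E\|u-u^\star\|^2\le\Delta^2+Cdm/\sqrt z$.
\item[(ii)] Under (M), $\E(\|u-u^\star\|^2\mathbf 1_\Omega)\le d\,C^p\Delta^2$ for an event $\Omega$ of probability at least $1-Cd\kappa^4/z$.
\end{itemize}
\end{lemma}

Together they give the error bounds for the complete algorithm.

\begin{theorem}\label{th:main}
Let $\|u\|\le1$ and $0<\varepsilon,\eta\le1/2$. From evaluations of $u$, the algorithm returns a tree $\widehat T$ and $u^\star\in\mathcal T_{r^3}^{\widehat T}\cap V$ with the following properties.
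\begin{itemize}
\item[(i)] Under (M), with $(dm\kappa\eta^{-1}\log(1/\varepsilon))^C$ evaluations, there is an event $\Omega$ of probability at least $1-\eta$ such that
\[
\E(\|u-u^\star\|^2\mathbf 1_\Omega)\le d^{\,C\log d}E_r(u)^2+d^Ce_{\rm dis}^2+\varepsilon^2 .
\]
\item[(ii)] Under (B), for any integer $1\le b\le\log d$,
\[
\E\|u-u^\star\|^2\le d^{\,C(\log d)/b}E_r(u)^2+e_{\rm dis}^2+\varepsilon^2,
\]
with $d^{\,C(\log d)/b}(d\log(1/\varepsilon))^{C4^b}(m/\varepsilon)^C$ evaluations and operations.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\Lambda$ be the factor and $N$ the cost in Theorem \ref{th:tree}.

(i) Take $b=1$, so that the depth is at most $C\log d$ and the constant of Lemma \ref{lem:fixed}(ii) is at most $d^C$. Take $\tau=\varepsilon/(d^C\Lambda)$, apply Lemma \ref{lem:est} with failure probability $\eta/(2N)$ for each estimate, and take $z\ge 2Cd\kappa^4/\eta$.

(ii) Take $\tau=\varepsilon/(4\sqrt d\Lambda)$ and failure probability $\varepsilon^2/(8dN)$ for each estimate. The sum $\sum_{\alpha\in\widehat T}e_R^\alpha(u)^2$ is at most $4d\Lambda^2E_r(u)^2+\varepsilon^2/4$ if all estimates are valid, and at most $2d$ otherwise. Its expectation is thus at most $4d\Lambda^2E_r(u)^2+\varepsilon^2/2$. Conclude by Lemma \ref{lem:fixed}(i) with $z\ge(2Cdm/\varepsilon^2)^2$.
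\end{proof}

\begin{remark}\label{rem:limits}
These bounds hold against all binary trees at once, including linear trees, for which the constant of \cite{HNP} is exponential in $d$. They do not supersede \cite{HNP} when a good balanced tree is known: the ranks are cubed, the constant is larger, and the number of evaluations far exceeds the number of parameters. Our exponents $C$ also grow very quickly with $r$. We do not obtain a polynomial constant and a polynomial cost simultaneously.
\end{remark}

\section{Tree adaptation}\label{sec:tree}

This section proves Theorem \ref{th:tree}. For the analysis, fix a tree $T$ and $v\in\mathcal T_r^T$, both unknown to the algorithm. Write $e_k^\alpha=e_k^\alpha(v)$ and $\theta_0=\|u-v\|+\tau$. Each estimate is requested once and stored. Valid estimates satisfy
\begin{equation}\label{eq:transfer}
e_k^\alpha\le\he_k^\alpha+\theta_0,\qquad \he_k^\alpha\le c_0(e_k^\alpha+\theta_0).
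\end{equation}

A \emph{segment} is a node of $T$, or a difference $\alpha\setminus\beta$ of nodes $\beta\subsetneq\alpha$. The complement of such a difference is the disjoint union of $\alpha^c$ and $\beta$, so $e_\rho^Y=0$ for every segment $Y$.

Every segment has a \emph{balanced subdivision}: a binary tree of segments, ending in singletons, of depth at most $L=3\lceil\log_{3/2}d\rceil$. This is Brent's argument \cite{Brent}. The segment $\alpha\setminus\beta$ consists of the subtrees hanging from the path between $\alpha$ and $\beta$. Two splits isolate the median one, $\gamma$, and leave segments of at most half the size. If $\#\gamma\ge2$, a third split removes from $\gamma$ a node holding between one and two thirds of it.

Forming all low-rank unions of two sets, $L$ times in a row, would therefore produce all segments. The difficulty is that there may be exponentially many low-rank sets. We show that they fall into polynomially many classes, and that each class can be replaced by its union.

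\subsection{Comparison of errors across groups of variables}

The next two results are proved in Appendices \ref{app:prod} and \ref{app:witness}. The first is a stable form of a rank inequality from \cite{CHLW}.

\begin{lemma}\label{lem:prod}
For all $\alpha,\beta\subset D$, $e_R^{\alpha\cap\beta}\le(\rho+1)(e_\rho^\alpha+e_r^\beta)$.
\end{lemma}

\begin{theorem}\label{th:witness}
Let $s=(\rho+1)(\rho+2)$. There are $1\le K_0\le d^C$ and, for each $\alpha\subset D$, a set $\omega(\alpha)=\omega(\alpha^c)$ of at most $s$ variables with the following properties. Let $\beta\cap\omega(\alpha)=\alpha\cap\omega(\alpha)$ and $k\le\rho$.
\begin{itemize}
\item[(i)] $e_k^\alpha\le K_0e_k^\beta$.
\item[(ii)] If $e_j^\beta\le2c_0(e_j^\alpha+\theta_0)$ for $0\le j\le\rho$, then
\[
e_k^{\xi\cup\beta}\le K_0(e_k^\xi+e_\rho^\alpha+\theta_0)\qquad\text{for all }\xi\supset\alpha\cap\omega(\alpha).
\]
\end{itemize}
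\end{theorem}

Say that $\beta$ is \emph{$\theta$-attached to} $P\subset D$ if $e_k^{\xi\cup\beta}\le K_0(e_k^\xi+\theta)$ for all $\xi\supset P$ and $k\le\rho$. This property persists when $P$ or $\theta$ increases. Taking $\beta=\alpha$ in (ii),
\begin{equation}\label{eq:self}
\alpha\text{ is }(e_\rho^\alpha+\theta_0)\text{-attached to }\alpha\cap\omega(\alpha).
\end{equation}
A \emph{$\theta$-extension} of $\xi$ is the union of $\xi$ with any number of sets that are $\theta$-attached to $\xi$. Set $K=K_0(2K_0)^s$ and $\theta_j=(3K)^j\theta_0$. A \emph{$j$-step extension} is obtained by performing successively a $\theta_0$-extension, \dots, a $\theta_{j-1}$-extension. By monotonicity of attachment, a union of $j$-step extensions of several sets is a $j$-step extension of their union.

\begin{lemma}\label{lem:ext}
Let $k\le\rho$. A $\theta$-extension $\zeta$ of $\xi$ satisfies $e_k^\zeta\le K(e_k^\xi+\theta)$. A $j$-step extension $\zeta$ of $\xi$ satisfies $e_k^\zeta+\theta_0\le(3K)^j(e_k^\xi+\theta_0)$.
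\end{lemma}

\begin{proof}
At most $s$ of the attached sets cover $\omega(\zeta)\cap(\zeta\setminus\xi)$. Their union $\zeta'$ with $\xi$ agrees with $\zeta$ on $\omega(\zeta)$, so $e_k^\zeta\le K_0e_k^{\zeta'}$ by Theorem \ref{th:witness}(i). Adding these sets one at a time gives $e_k^{\zeta'}\le(2K_0)^s(e_k^\xi+\theta)$. The second claim follows by induction on $j$.
\end{proof}

\subsection{Leaves-to-root generation of candidate nodes}

The \emph{profile} of $\alpha$ is $(\he_0^\alpha,\dots,\he_\rho^\alpha)\in\Theta^{\rho+1}$. We run Algorithm \ref{algo:grow} for every cap $\bar\theta\in\Theta$ and every $Q\subset D$ with $\#Q\le4s^22^b$. Let $\mathcal G$ be the family of all sets recorded in these runs.

\begin{algorithm}[ht]
\caption{Candidates avoiding $Q$, with cap $\bar\theta$}\label{algo:grow}
\begin{algorithmic}
\STATE Call $\alpha$ admissible if $\he_\rho^\alpha\le\bar\theta$.
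\STATE Let $\mathcal F_0$ consist of the admissible singletons outside $Q$, and record them.
\FOR{$t=1,\dots,L$}
\STATE Let $\mathcal C_t$ consist of the admissible sets $\alpha\cup\beta$ with $\alpha,\beta\in\mathcal F_{t-1}$ (possibly equal), and record them.
\IF{$b$ does not divide $t$}
\STATE Set $\mathcal F_t=\mathcal C_t$.
\ELSE
\STATE Set $\mathcal F_t=\emptyset$.
\FOR{all $P\subset S\subset D$ with $\#S\le s$, and all $p\in\Theta^{\rho+1}$}
\STATE List the members $\beta_1,\dots,\beta_n$ of $\mathcal C_t$ with profile $p$ and $\beta_i\cap S=P$.
\STATE If $n\ge1$ and all the unions $\beta_1\cup\dots\cup\beta_i$ are admissible, record them and add the last one to $\mathcal F_t$.
\ENDFOR
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:grow}
Let $M=\lfloor L/b\rfloor$. The family $\mathcal G$ contains all singletons, and also the following sets.
\begin{itemize}
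\item[(i)] For each segment $Y$ and each $Q\subset D\setminus Y$ with $\#Q\le4s^22^b$, an $M$-step extension of $Y$ that is disjoint from $Q$.
\item[(ii)] For each $Z\subset D$ with $\#Z\ge2$, a set $\beta$ with $\he_\rho^\beta\le c_0^2\theta_M$ and $\frac13\#Z\le\#(Z\cap\beta)\le\frac23\#Z$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider the largest cap in $\Theta$ not exceeding $c_0^2\theta_M$. A set is then admissible exactly when $\he_\rho^\alpha\le c_0^2\theta_M$. By \eqref{eq:transfer}, this holds if $e_\rho^\alpha+\theta_0\le c_0\theta_M$, and in particular for singletons.

(i) All sets of the run with parameter $Q$ avoid $Q$. We show by induction that $\mathcal F_t$ contains a $\lfloor t/b\rfloor$-step extension of each node $Y'$ of height at most $t$ in the balanced subdivision of $Y$. This is clear for $t=0$.

Let $t\ge1$ and $j=\lfloor(t-1)/b\rfloor$. Let $\alpha$ be the union of the extensions in $\mathcal F_{t-1}$ of the sons of $Y'$, or the extension of $Y'$ itself if it is a leaf. Then $\alpha$ is a $j$-step extension of $Y'$. So $e_\rho^\alpha+\theta_0\le\theta_j$ by Lemma \ref{lem:ext}, and $\alpha\in\mathcal C_t$. This settles the case where $b$ does not divide $t$.

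Otherwise $j+1=t/b\le M$. Consider the list given by $S=\omega(\alpha)$, $P=\alpha\cap S$ and the profile of $\alpha$. It contains $\alpha$. By \eqref{eq:transfer}, its members satisfy $e_k^{\beta_i}\le2c_0(e_k^\alpha+\theta_0)$ for $k\le\rho$. By Theorem \ref{th:witness}(ii), they are $\theta_j$-attached to $P$. Each partial union $\zeta$ is thus a $\theta_j$-extension of $\beta_1$, and
\[
e_\rho^\zeta+\theta_0\le K(2c_0+1)\theta_j+\theta_0\le c_0\theta_{j+1}.
\]
Hence all partial unions are admissible. The full union enters $\mathcal F_t$, and it is a $\theta_j$-extension of $\alpha$.

(ii) The run with this cap and $Q=\emptyset$ records $D$. Let $\beta$ be the first set it records with $\#(Z\cap\beta)\ge\frac13\#Z$. It is a singleton or the union of two sets recorded earlier. In both cases $\#(Z\cap\beta)\le\frac23\#Z$.
\end{proof}

\subsection{Root-to-leaves construction of the tree}

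The candidates overlap, so they do not yet form a tree. Splitting $D$ repeatedly along the sets of Lemma \ref{lem:grow}(ii) could multiply the rank by $\rho$ at each level. We avoid this by first separating the witnesses.

The following procedure refines a set $X$ with $\#X\ge2$. It is applied to $D$, and then to every resulting leaf that is not a singleton.

\medskip\noindent\emph{Step 1.} Starting from $X$, repeat $b$ times: split each current cell $Z$ with $\#Z\ge2$ into $Z\cap\beta$ and $Z\setminus\beta$, where $\beta\in\mathcal G$ minimizes $\he_\rho^\beta$ subject to $\frac13\#Z\le\#(Z\cap\beta)\le\frac23\#Z$. Let $\mathcal B$ be the resulting tree of cells, with root $X$.

\medskip\noindent\emph{Step 2.} Consider all sequences $A_1,\dots,A_n\in\mathcal G$ that cover $D$, with $n\le3s2^b$, and all binary trees $\mathcal I$ of intervals with root $\{1,\dots,n\}$ and singleton leaves. Put $B_j=A_j\setminus\bigcup_{i<j}A_i$ and $B_I=\bigcup_{j\in I}B_j$. Select the choice that minimizes
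\begin{equation}\label{eq:cost}
\max\Big\{\max_{I\in\mathcal I,\ \#I\ge2}\he_R^{\,X\cap B_I},\ \max_{Z\in\mathcal B,\ j\le n}\he_\rho^{\,Z\cap B_j}\Big\},
\end{equation}
and add the nonempty sets appearing in \eqref{eq:cost} to $\widehat T$.

\medskip
Thus $X$ is split along $\mathcal I$, and each piece $X\cap B_j$ is split along $\mathcal B$. After removing repetitions we obtain a binary tree with root $X$ and depth at most $n+b$. Its leaves have size at most $\max(1,(2/3)^b\#X)$. If some step has no feasible choice, which requires an invalid estimate, we return an arbitrary balanced tree.

\begin{lemma}\label{lem:split}
The minimum of \eqref{eq:cost} is $\lesssim\he_\rho^X+\theta_{2M+1}$.
\end{lemma}

\begin{proof}
Let $Q$ be a nonempty set of at most $s2^b$ variables that contains $\omega(X)$ and $\omega(\beta)$ for every $\beta$ used in Step 1.

\emph{Cutting $T$ at $Q$.} Start from the root. Given a node $\alpha$ that meets $Q$, let $\gamma$ be the smallest node containing $\alpha\cap Q$. If $\gamma\ne\alpha$, split off the piece $\alpha\setminus\gamma$. If $\gamma$ is a leaf, it is a piece. Otherwise continue with its two sons, which both meet $Q$. This partitions $D$ into pieces $Y_1,\dots,Y_n$ with $n\le3\#Q$. Each is a singleton of $Q$ or a segment disjoint from $Q$. In depth-first order, the splits define a tree $\mathcal I$ such that $Y_I=\bigcup_{j\in I}Y_j$ is a node of $T$ whenever $I\in\mathcal I$ and $\#I\ge2$.

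\emph{Imitating the pieces.} Let $P_j=Y_j\cap\omega(Y_j)$ and $Q'=Q\cup\bigcup_jP_j$, so that $\#Q'\le4s^22^b$. If $Y_j$ is a singleton of $Q$, put $A_j=Y_j$. Otherwise let $A_j\in\mathcal G$ be an $M$-step extension of $Y_j$ avoiding $Q'\setminus Y_j$. These sets cover $D$.

For $I\in\mathcal I$, the set $A_I=\bigcup_{j\in I}A_j$ is an $M$-step extension of $Y_I$, and
\[
B_I^c=A_I^c\cup\bigcup_{i<\min I}A_i .
\]
For $i<\min I$ we have $P_i\subset A_I^c$. By \eqref{eq:self}, $A_I^c\cup\bigcup_{i<\min I}Y_i$ is therefore a $\theta_0$-extension of $A_I^c$, and $B_I^c$ is an $M$-step extension of that set. Three applications of Lemma \ref{lem:ext} give
\[
e_k^{B_I}+\theta_0\le(3K)^{2M+1}(e_k^{Y_I}+\theta_0),\qquad k\le\rho .
\]
Hence $e_r^{B_I}\le\theta_{2M+1}$ if $\#I\ge2$, and $e_\rho^{B_j}\le\theta_{2M+1}$ for all $j$.

\emph{Bounding the cost.} For $\#I\ge2$, Lemma \ref{lem:prod} gives $e_R^{X\cap B_I}\lesssim e_\rho^X+\theta_{2M+1}$. Now let $Z\in\mathcal B$. If $Y_j$ is a singleton of $Q$, then $\#B_j\le1$ and $e_\rho^{Z\cap B_j}=0$. Otherwise $Q\subset B_j^c$. The set $(Z\cap B_j)^c$ is the union of $B_j^c$, of $X^c$, and of some sets $\beta$ or $\beta^c$ from Step 1. By \eqref{eq:self}, \eqref{eq:transfer} and Lemma \ref{lem:grow}(ii), it is a $\theta$-extension of $B_j^c$ with $\theta=\he_\rho^X+c_0^2\theta_M+2\theta_0$. So $e_\rho^{Z\cap B_j}\le K(\theta_{2M+1}+\theta)$. We conclude with \eqref{eq:transfer}.
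\end{proof}

\subsection{Error and complexity of the selection}

\begin{proof}[Proof of Theorem \ref{th:tree}]
All leaves are singletons after $g=\lceil(\log_{3/2}d)/b\rceil$ generations of refinements, which gives the bound on the depth. We have $\he_\rho^D\le c_0\theta_0$. Every other refined set $X$ has the form $Z\cap B_j$, so $\he_\rho^X$ is at most the cost \eqref{eq:cost} of the refinement that created it. By Lemma \ref{lem:split} and induction, all costs are at most
\[
d^{Cg}\theta_{2M+1}\le d^{\,C(\log d)/b}(\|u-v\|+\tau).
\]
By \eqref{eq:valid} and $\rho\le R$, this bounds $e_R^\alpha(u)$ for all $\alpha\in\widehat T$. Since $\widehat T$ does not depend on $(T,v)$, we may take the infimum over them.

The inner loop of Algorithm \ref{algo:grow} has at most $N_0=(2d+1)^s(\#\Theta)^{\rho+1}$ iterations. Thus $\#\mathcal F_t\le N_0$ when $b$ divides $t$, and $\#\mathcal C_t\le N_0^{2^b}$ for all $t$. There are at most $d^{C2^b}\#\Theta$ runs, so $\#\mathcal G\le(d\log(1/\tau))^{C2^b}$. There are fewer than $d$ refinements, and each examines at most $(4\#\mathcal G)^{3s2^b}$ choices. This gives the stated cost.
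\end{proof}

\section{Conclusions}

For a fixed rank, quasi-optimal learning of tree tensor networks does not require the tree to be known or identifiable. Low-rank groups of variables may be exponentially numerous, but polynomially many of their unions suffice to assemble a good tree. The result is theoretical, and we have not implemented the algorithm. Our proof loses a polynomial factor at each of $O(\log d)$ stages. It remains open whether the total loss can be made polynomial at polynomial cost.

\appendix

\section{Proofs for the statistical steps}

\subsection{Proof of Lemma \ref{lem:est}}\label{app:est}

Let $X^i\sim\mu_\alpha$ and $Y^j\sim\mu_{\alpha^c}$ be independent. In both cases, a value above $\max\Theta$ is replaced by $\max\Theta$.

Under (B), let $A=z^{-1}(u(X^i,Y^j))_{i,j\le z}$ and $f_j=u(\cdot,Y^j)$. The operator $z^{-1}\sum_jf_j\otimes f_j$ has mean $\E f_1\otimes f_1$, whose eigenvalues are the $\sigma_i^2$. It has the same nonzero eigenvalues as $z^{-1}(\langle f_j,f_{j'}\rangle)_{j,j'}$, which is the mean of $A^TA$ given the $Y^j$. Both this operator and $A^TA$ are averages of $z$ (conditionally) independent positive terms of trace at most $1$. So each deviates from its mean by at most $z^{-1/2}$ in expectation, both in Hilbert--Schmidt norm and in the value of the trace. The sum of the $k$ largest eigenvalues is $\sqrt k$-Lipschitz for that norm. Hence the rank-$k$ error $\tilde e$ of $A$ satisfies
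\[
\E|\tilde e-e_k^\alpha(u)|^2\le\E|\tilde e^2-e_k^\alpha(u)^2|\le2(1+\sqrt k)/\sqrt z .
\]
With $z\ge C\eta^{-2}\tau^{-4}$, we get $|\tilde e-e_k^\alpha(u)|\le\tau$ with probability at least $1-\eta$. Round $\tilde e+2\tau$ up to $\Theta$.

Under (M), let $\delta_h=\det(u(X^i,Y^j))_{i,j\le h}$. The Cauchy--Binet formula gives $\E\delta_h^2=h!^2\vol_h^\alpha(u)^2$. In each of its $2h$ arguments, $\delta_h$ belongs to one of the spaces in (M). Minkowski's integral inequality, applied to one argument at a time, gives $\|\delta_h\|_{L^4}\le\kappa^{2h}\|\delta_h\|_{L^2}$. By Chebyshev's inequality, $C\kappa^{8h}/\eta$ copies estimate $\vol_h^\alpha(u)^2$ with relative error at most $1/2$, with probability at least $1-\eta/2$. Do this for $h=k,k+1$. Let $\tilde e$ be $\sqrt{3(k+1)}$ times the estimated ratio $\vol_{k+1}^\alpha/\vol_k^\alpha$, with $0/0=0$. By \eqref{eq:vol}, $e_k^\alpha(u)\le\tilde e\le3\sqrt{k+1}\,e_k^\alpha(u)$. Round $\tilde e+\tau$ up to $\Theta$. \qed

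\subsection{Proof of Lemma \ref{lem:fixed}}\label{app:fixed}

The projections associated with the sons $\beta,\gamma$ of $\alpha$ commute, so
\begin{equation}\label{eq:sons}
\|u-\cP_{V_\alpha}u\|^2\le\|u-\cP_{\widehat U_\beta}u\|^2+\|u-\cP_{\widehat U_\gamma}u\|^2 .
\end{equation}

(i) Given $V_\alpha$, the mean $G$ of \eqref{eq:cov} is the matrix whose eigenvalues are the squared singular values of $\cP_{V_\alpha}u$. Its estimate satisfies $\E\|\widehat G-G\|_F\le\dim V_\alpha/\sqrt z$. Optimality of $\widehat U_\alpha$ for $\widehat G$ gives
\[
\|u-\cP_{\widehat U_\alpha}u\|^2\le\|u-\cP_{V_\alpha}u\|^2+e_R^\alpha(\cP_{V_\alpha}u)^2+2\sqrt R\,\|\widehat G-G\|_F ,
\]
and $e_R^\alpha(\cP_{V_\alpha}u)\le e_R^\alpha(u)$. At the root, $\E\|u^\star-\cP_{V_D}u\|^2\le R^2/z$. Sum over the tree using \eqref{eq:sons}.

(ii) Condition on $Q_\alpha$, and let $w=Q_\alpha u=w'+n$, where $w'$ is the truncated singular value decomposition of rank $R$. Almost surely, the right singular functions of $w'$ lie in the space of (M) for $\alpha^c$. Let $\Omega_\alpha$ be the event that their empirical Gram matrix is at least $I/2$. By Chebyshev's inequality, it fails with probability at most $4R^2\kappa^4/z$. Write $\|\cdot\|_z$ for the norm with $\mu_{\alpha^c}$ replaced by the empirical measure. On $\Omega_\alpha$,
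\[
\|w'-\cP_{\widehat U_\alpha}w'\|\le\sqrt2\,\|w'-\cP_{\widehat U_\alpha}w'\|_z\le2\sqrt2\,\|n\|_z .
\]
Moreover $\E\|n\|_z^2=\|n\|^2$ and $\|n\|\le e_R^\alpha(u)+\|u-w\|$. Let $a_\alpha^2$ be the expectation of $\|u-\cP_{\widehat U_\alpha}u\|^2$ restricted to the events of $\alpha$ and of all its descendants. With \eqref{eq:sons} we obtain
\[
a_\alpha\le5\sqrt{C_1}\,(a_\beta+a_\gamma)+4e_R^\alpha(u),
\]
where $a_\beta+a_\gamma$ is replaced by $\|u-\cP_{V_\alpha}u\|$ at a leaf. The root projection costs one more factor $\sqrt{C_1}$. Iterate, apply the Cauchy--Schwarz inequality, and take $\Omega=\bigcap_\alpha\Omega_\alpha$. \qed

\section{Proofs of the comparison results}

We regard $v$ as an element of $\bigotimes_\nu H_\nu$, where $H_\nu$ is a finite-dimensional complex Hilbert space, and write $H_\alpha=\bigotimes_{\nu\in\alpha}H_\nu$. Complexification does not change singular values.

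Let $\pi$ be a family of disjoint nonempty sets of variables, called parts. Denote by $g_\pi$ the contraction with independent standard complex Gaussian linear forms on the spaces $H_Z$, $Z\in\pi$. Errors and volumes of $g_\pi w$ refer to the remaining variables. We call $\pi$ \emph{adapted} to $\alpha$ if each part lies in $\alpha$ or in $\alpha^c$. In that case $g_\pi$ does not increase the $\alpha$-rank.

On $h$-fold tensor powers, let $\Pi_\pi$ be the orthogonal projection that symmetrizes the $h$ copies of $H_Z$, separately for each $Z\in\pi$. Let $\cA_\alpha$ antisymmetrize the $h$ copies of $H_\alpha$. The singular value decomposition gives $\vol_h^\alpha(w)=\|\cA_\alpha w^{\otimes h}\|$. Wick's formula (see \cite{Harrow}) gives, for every tensor $y$,
\begin{equation}\label{eq:wick}
\E\|g_\pi^{\otimes h}y\|^2=h!^{\#\pi}\|\Pi_\pi y\|^2 .
\end{equation}
The contraction $g_\pi^{\otimes h}$ is invariant under permutations of the copies of any part. For $\pi$ adapted to $\alpha$ and any tensors $w,n$, it follows that
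\begin{align}
\E\vol_h^\alpha(g_\pi w)^2&=h!^{\#\pi}\|\Pi_\pi\cA_\alpha w^{\otimes h}\|^2\le h!^{\#\pi}\vol_h^\alpha(w)^2,\label{eq:m1}\\
\E\big(\vol_{h-1}^\alpha(g_\pi w)^2\|g_\pi n\|^2\big)&\le h!^{\#\pi}\vol_{h-1}^\alpha(w)^2\|n\|^2.\label{eq:m2}
\end{align}
For the second, take $y=(\cA_\alpha w^{\otimes(h-1)})\otimes n$. When $h\le\rho+1$ and $\#\pi\le C\log d$, we have $h!^{\#\pi}\lesssim1$.

\subsection{Proof of Lemma \ref{lem:prod}}\label{app:prod}

Let $v'=\sum_{i\le h}f_i\otimes f_i'$ be a best approximation of $v$ of $\alpha$-rank at most $\rho$, with $h\le\rho$ and orthonormal $f'_i\in H_{\alpha^c}$. Let $w$ be a best approximation of $v$ of $\beta$-rank at most $r$. Let $g_1,\dots,g_h$ be independent copies of $g_\pi$, where $\pi$ is the partition of $\alpha^c$ induced by $\beta$.

The matrix $G=(g_af'_i)_{a,i}$ has independent isotropic rows, so $\E|\det G|^2=h!$. Cramer's rule gives $(\det G)v'=\sum_ag_av'\otimes c_a$, where the coordinates of $c_a$ in $(f'_i)$ are the cofactors of row $a$. Thus $c_a$ is independent of $g_a$, and $\E\|c_a\|^2=h!$. The tensor $\sum_ag_aw\otimes c_a$ has $(\alpha\cap\beta)$-rank at most $hr\le R$. Hence
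\[
|\det G|\,e_R^{\alpha\cap\beta}(v')\le\sum_a\|g_a(v'-w)\|\,\|c_a\| .
\]
Taking root mean squares gives $e_R^{\alpha\cap\beta}(v')\le h\|v'-w\|\le\rho(e_\rho^\alpha+e_r^\beta)$. Add $\|v-v'\|=e_\rho^\alpha$. \qed

\subsection{Contractions that preserve a volume}

\begin{lemma}\label{lem:drop}
Let $\pi$ be a partition of the variables of $w$ into at most $q$ parts, adapted to $\alpha$. There is $c>0$, depending only on $h$ and $q$, such that
\[
\sum_{J\subset\pi,\ \#J\le2h}\E\vol_h^\alpha(g_{\pi\setminus J}w)^2\ge c\,\vol_h^\alpha(w)^2 .
\]
\end{lemma}

\begin{proof}
In this proof, $c$ and $c'$ denote positive constants depending only on $h$ and $q$. It suffices to show that, for a partition $\pi$ of $\alpha$ and $f_1,\dots,f_h\in H_\alpha$,
\begin{equation}\label{eq:wedge}
\sum_{\#J<h}\E\|g_{\pi\setminus J}f_1\wedge\dots\wedge g_{\pi\setminus J}f_h\|^2\ge c\,\|f_1\wedge\dots\wedge f_h\|^2 .
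\end{equation}
Indeed, by the Cauchy--Binet formula, $\vol_h^\alpha(w)^2$ is the sum of the squared norms of the wedges of $h$ columns of the matricization. So we can apply \eqref{eq:wedge} first in $\alpha$ and then in $\alpha^c$.

By homogeneity, assume that the $f_a$ are orthonormal. Let $x=(x_1,\dots,x_q)$ be the Gaussian forms and $\phi(x)=(g_\pi f_a)_a\in\mathbb C^h$, so that $\E\phi\phi^*=I$. Put $\Sigma_J=\E(\phi\phi^*\mid x_i,\ i\notin J)$, and let $s_k(\Sigma)$ be the $k$-th elementary symmetric function of the eigenvalues of $\Sigma$. The terms on the left of \eqref{eq:wedge} are $\E s_h(\Sigma_J)$. We show by induction on $k\le h$ that $\E s_k(\Sigma_J)\ge c$ for some $J$ with $\#J<k$. For $k=1$, take $J=\emptyset$.

Suppose that $J$ works for some $k<h$. Let $y^1,\dots,y^k$ be copies of $x$ that coincide outside $J$ and are independent in $J$. Then $\E\|\bigwedge_a\phi(y^a)\|^2=k!\,\E s_k(\Sigma_J)\ge c$. Take an independent tuple $(\tilde y^a)_a$ with the same law. For $0\le i\le q$, let $y^{a,i}$ have the first $i$ coordinates of $\tilde y^a$ and the other coordinates of $y^a$. All the tuples $(y^{a,i})_a$ have the same law. Let $W_i$ be the span of the vectors $\phi(y^{a,i})$, $a\le k$. The points of the tuples $i-1$ and $i$ all coincide outside $J\cup\{i\}$. Let $\Sigma^i$ be the value of $\Sigma_{J\cup\{i\}}$ at these common coordinates.

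We use the Carbery--Wright inequality \cite{CW}: a nonzero real polynomial $p$ of degree at most $n$ in Gaussian variables satisfies $\mathbb P(|p|\le t\,\E|p|)\le C_2nt^{1/n}$, with $C_2$ absolute. Together with Markov's inequality, it shows that the following hold simultaneously, for all $a$ and $i$, with probability at least $1/2$.
\begin{itemize}
\item[(a)] $\|\phi(y^{a,i})\|\le c'$ and $\|\bigwedge_a\phi(y^{a,i})\|\ge c$.
\item[(b)] $\operatorname{dist}(\phi(y^{1,q}),W_0)\ge c$. Given $W_0$, the square of this distance is a polynomial of mean at least $h-k\ge1$.
\item[(c)] $\phi(y^{a,i-1})$ and $\phi(y^{a,i})$ have the form $(\Sigma^i)^{1/2}\zeta$ with $\|\zeta\|\le c'$. The vector $\zeta$ of minimal norm has $\E\|\zeta\|^2\le h$.
\end{itemize}
Let $\delta=\max_{a,i}\operatorname{dist}(\phi(y^{a,i}),W_{i-1})$. By (a), every unit vector of $W_i$ is within $c'\delta$ of $W_{i-1}$. Projecting successively onto $W_{q-1},\dots,W_0$ and using (b), we get $\delta\ge c$. So for some $a$ and $i$, the wedge of $\phi(y^{a,i})$ with $\phi(y^{1,i-1}),\dots,\phi(y^{k,i-1})$ has norm at least $c$. By (c), $s_{k+1}(\Sigma^i)\ge c$. Therefore $\sum_i\E s_{k+1}(\Sigma_{J\cup\{i\}})\ge c$, which completes the induction.
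\end{proof}

We apply this lemma along a balanced subdivision of $D$, losing a constant per level. The surviving variables must not depend on the sets with which $\alpha$ will later be compared. This is where we use the bounded ranks of $v$.

\begin{lemma}\label{lem:contract}
For $\alpha\subset D$ and $1\le h\le\rho+1$, there is a set $\omega_h(\alpha)$ of at most $2h$ variables with the following property. For all $\beta,\xi\subset D$, some partition $\pi$ of $D\setminus\omega_h(\alpha)$ into at most $C\log d$ parts, adapted to $\alpha$, $\beta$ and $\xi$, satisfies
\[
\vol_h^\alpha(v)^2\lesssim\E\vol_h^\alpha(g_\pi v)^2 .
\]
\end{lemma}

\begin{proof}
\emph{A worst partition for each segment.} For a segment $\gamma$, we have $v\in U_\gamma\otimes H_{\gamma^c}$ with $1\le\dim U_\gamma\le\rho$. Let $N=\dim U_\gamma^{\otimes h}\le C$. Let $\pi_\gamma(\beta,\xi)$ be the partition of $\gamma$ into at most $8$ parts generated by $\alpha,\beta,\xi$. We claim that there is a partition $\pi_\gamma^0$ of $\gamma$, adapted to $\alpha$ and with at most $8^N$ parts, such that
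\begin{equation}\label{eq:worst}
\|\Pi_{\pi_\gamma^0}y\|\le N\|\Pi_{\pi_\gamma(\beta,\xi)}y\|\qquad\text{for all }\beta,\xi\text{ and }y\in U_\gamma^{\otimes h}.
\end{equation}
We use Auerbach's maximal determinant argument. For $\delta>0$, consider the union over $(\beta,\xi)$ of the balls $\{y\in U_\gamma^{\otimes h}:\|\Pi_{\pi_\gamma(\beta,\xi)}y\|+\delta\|y\|\le1\}$. Choose in it a basis $y_1,\dots,y_N$ with determinant of maximal modulus. Every point of the union has coordinates of modulus at most $1$ in this basis. Let $\pi_\gamma^0$ be the common refinement of $N$ partitions whose balls contain $y_1,\dots,y_N$. Refining a partition shrinks the range of its projection, so $\|\Pi_{\pi_\gamma^0}y_i\|\le1$. This gives \eqref{eq:worst} up to an additive term $N\delta\|y\|$. There are finitely many partitions, so one of them works along a sequence $\delta\to0$.

\emph{Descent.} Put $F(\pi)=\|\Pi_\pi\cA_\alpha v^{\otimes h}\|^2$. This quantity does not increase when parts are added to $\pi$. We maintain a partition of $D$ into active and retired nodes of its balanced subdivision. Let $\pi^0$ be the union of the $\pi_\gamma^0$ over the retired nodes. Initially $D$ is active and $F(\pi^0)=\vol_h^\alpha(v)^2$.

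In one step, replace each active node that is not a singleton by its sons. There are then at most $4h$ active nodes, and the union $\pi'$ of their partitions $\pi^0_\gamma$ has at most $C$ parts. Apply Lemma \ref{lem:drop} to $g_{\pi^0}v$ and $\pi'$, and take expectations. By \eqref{eq:m1}, some $J\subset\pi'$ with $\#J\le2h$ satisfies $F(\pi^0\cup(\pi'\setminus J))\ge F(\pi^0)/C$. Retire the active nodes that contain no part of $J$. At most $2h$ nodes stay active, and $F(\pi^0)$ has decreased by a factor at most $C$.

After $L$ steps the active nodes are singletons. Let $\omega_h(\alpha)$ be their union. At most $4hL$ nodes are retired, and $\vol_h^\alpha(v)^2\le C^LF(\pi^0)$.

\emph{Change of partitions.} Given $\beta$ and $\xi$, let $\pi$ be the union of the $\pi_\gamma(\beta,\xi)$ over the retired nodes. For partitions of $D\setminus\omega_h(\alpha)$ adapted to $\alpha$, we may replace $\cA_\alpha$ by $\cA_{\alpha\cap\omega_h(\alpha)}$ in the definition of $F$. This operator acts on no retired node. So \eqref{eq:worst} applies to the retired nodes one at a time, and gives $F(\pi^0)\le C^{L}F(\pi)$. Finally $F(\pi)\le\E\vol_h^\alpha(g_\pi v)^2$ by \eqref{eq:m1}.
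\end{proof}

\subsection{Proof of Theorem \ref{th:witness}}\label{app:witness}

Set $\omega(\alpha)=\bigcup_{h\le\rho+1}\omega_h(\alpha)$, making the same choices for $\alpha$ and $\alpha^c$. It has at most $s$ elements. Let $\beta$ agree with $\alpha$ on $\omega(\alpha)$. After a contraction from Lemma \ref{lem:contract}, the matricizations for $\alpha$ and $\beta$ coincide.

(i) Take $\pi$ from Lemma \ref{lem:contract} with $h=k+1$. Write $v=v'+n$, where $v'$ has $\beta$-rank at most $k$ and $\|n\|=e_k^\beta$. Then $e_k^\alpha(g_\pi v)\le\|g_\pi n\|$. By \eqref{eq:vol} and \eqref{eq:m2},
\[
\vol_k^\alpha(v)^2(e_k^\alpha)^2\lesssim\E\vol_{k+1}^\alpha(g_\pi v)^2\le\E\big(\vol_k^\alpha(g_\pi v)^2\|g_\pi n\|^2\big)\lesssim\vol_k^\alpha(v)^2(e_k^\beta)^2 .
\]
If $\vol_k^\alpha(v)=0$, then $e_k^\alpha=0$. Otherwise we divide.

(ii) We show that, up to a small error, $v$ can be reconstructed from a contraction that removes all of $\beta$ except its witnesses.

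\emph{Choice of a numerical rank.} Let $a_j=e_j^\alpha+\theta_0$, and let $G\ge2$ be a number of the form $d^C$, fixed below. Let $h$ be the largest index in $\{1,\dots,\rho\}$ with $a_{h-1}\ge Ga_h$, or $h=0$ if there is none. Then $a_h\le G^\rho a_\rho$. If $h=0$, then $e_k^{\xi\cup\beta}\le\|v\|\le a_0\le G^\rho a_\rho$ and we are done.

Assume $h\ge1$ and put $p=a_0\cdots a_{h-1}$. For $j<h$ we have $a_j\ge2\theta_0$, so $e_j^\alpha\ge a_j/2$. By \eqref{eq:vol} and the hypothesis,
\begin{equation}\label{eq:p}
p\lesssim\vol_h^\alpha(v),\qquad\vol_h^\beta(v)\lesssim p,\qquad\vol_{h-1}^\beta(v)\,e_h^\beta\lesssim p/G ,
\end{equation}
with constants independent of $G$.

\emph{The contraction is well conditioned.} Let $v'=\sum_{i\le h}\sigma_if_i\otimes f_i'$ be the truncated singular value decomposition of $v$ for $\beta$. The tensor $\cA_\beta v^{\otimes h}$ is an orthogonal sum over the sets of $h$ indices, and $\cA_\beta v'^{\otimes h}$ is the term for $\{1,\dots,h\}$. Every other set contains an index larger than $h$, so
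\[
\|\cA_\beta(v^{\otimes h}-v'^{\otimes h})\|\le\vol_{h-1}^\beta(v)\,e_h^\beta .
\]
Take $\pi$ from Lemma \ref{lem:contract} for $h,\beta,\xi$. The triangle inequality, \eqref{eq:wick} and \eqref{eq:p} give
\[
p\lesssim\big(\E\vol_h^\beta(g_\pi v)^2\big)^{1/2}\lesssim\big(\E\vol_h^\beta(g_\pi v')^2\big)^{1/2}+p/G .
\]
Fix $G$ large enough to absorb the last term. Let $\pi'$ consist of the parts of $\pi$ inside $\beta$, and let $f=\sum_{i\le h}f_i\otimes f_i'$. Applying \eqref{eq:m1} to the other parts, we get
\[
p^2\lesssim\E\vol_h^\beta(g_{\pi'}v')^2=(\sigma_1\cdots\sigma_h)^2\,\E\vol_h^\beta(g_{\pi'}f)^2 .
\]
Since $\sigma_1\cdots\sigma_h\lesssim p$, we conclude that
\begin{equation}\label{eq:cond}
1\lesssim\E\vol_h^\beta(g_{\pi'}f)^2 .
\end{equation}

\emph{Reconstruction.} Let $P=\beta\cap\omega_h(\alpha)$, so that $P\subset\xi$. The map $g_{\pi'}$ sends $H_\beta$ to $H_P$. If $\vol_h^\beta(g_{\pi'}f)>0$, its restriction to the span of the $f_i$ has a left inverse $\mathcal R:H_P\to H_\beta$ with
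\[
\|\mathcal R\|\le\vol_{h-1}^\beta(g_{\pi'}f)/\vol_h^\beta(g_{\pi'}f),
\]
and $v'=\mathcal Rg_{\pi'}v'$.

Let $w$ be a best approximation of $v$ of $\xi$-rank at most $k$. As $\pi'$ is adapted to $\xi$, the tensor $g_{\pi'}w$ has rank at most $k$ across $P\cup(\xi\setminus\beta)$. The map $\mathcal R$ acts within that side, so $\mathcal Rg_{\pi'}w$ has $(\xi\cup\beta)$-rank at most $k$. Therefore
\[
\vol_h^\beta(g_{\pi'}f)\,e_k^{\xi\cup\beta}(v')\le\vol_{h-1}^\beta(g_{\pi'}f)\,\|g_{\pi'}(v'-w)\| ,
\]
and this also holds when the volume on the left vanishes. Square and take expectations. By \eqref{eq:cond}, \eqref{eq:m2} and $\vol_{h-1}^\beta(f)^2=h$, we obtain $e_k^{\xi\cup\beta}(v')\lesssim\|v'-w\|\le e_h^\beta+e_k^\xi$. Since $\|v-v'\|=e_h^\beta\le2c_0G^\rho a_\rho$, it follows that $e_k^{\xi\cup\beta}\lesssim e_k^\xi+a_\rho$. \qed

\begin{thebibliography}{99}\small
\bibitem{ASS} M. Agrawal, C. Saha and N. Saxena. Quasi-polynomial hitting-set for set-depth-$\Delta$ formulas. STOC, 2013.
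\bibitem{BO} Z. Baba and H. Owhadi. TenParse: learning-guided structure search for tree tensor networks. arXiv:2612.31788, 2026.
\bibitem{BG} J. Ballani and L. Grasedyck. Tree adaptive approximation in the hierarchical tensor format. \emph{SIAM J. Sci. Comput.} 36, 2014.
\bibitem{Brent} R. P. Brent. The parallel evaluation of general arithmetic expressions. \emph{J. ACM} 21, 1974.
\bibitem{CHLW} J. Cadney, M. Huber, N. Linden and A. Winter. Inequalities for the ranks of multipartite quantum states. \emph{Linear Algebra Appl.} 452, 2014.
\bibitem{CW} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Math. Res. Lett.} 8, 2001.
\bibitem{Cohen} O. I. Cohen. Learning the topology of tree tensor networks with optimal copy complexity. arXiv:2611.38807, 2026.
\bibitem{DRVW} A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory Comput.} 2, 2006.
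\bibitem{Gras} L. Grasedyck. Hierarchical singular value decomposition of tensors. \emph{SIAM J. Matrix Anal. Appl.} 31, 2010.
\bibitem{GNC} E. Grelier, A. Nouy and M. Chevreuil. Learning with tree-based tensor formats. arXiv:1811.04455, 2018.
\bibitem{HNP} C. Haberstich, A. Nouy and G. Perrin. Active learning of tree tensor networks using optimal least-squares. arXiv:2104.13436, 2021.
\bibitem{Boost} C. Haberstich, A. Nouy and G. Perrin. Boosted optimal weighted least-squares. \emph{Math. Comp.} 91, 2022.
\bibitem{Hack} W. Hackbusch. \emph{Tensor Spaces and Numerical Tensor Calculus}. Springer, 2012.
\bibitem{Harrow} A. W. Harrow. The church of the symmetric subspace. arXiv:1308.6595, 2013.
\bibitem{MN} B. Michel and A. Nouy. Learning with tree tensor networks: complexity estimates and model selection. arXiv:2007.01165, 2020.
\bibitem{Nouy} A. Nouy. Higher-order principal component analysis for the approximation of tensors in tree-based low-rank formats. \emph{Numer. Math.} 141, 2019.
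\bibitem{OT} I. Oseledets and E. Tyrtyshnikov. TT-cross approximation for multidimensional arrays. \emph{Linear Algebra Appl.} 432, 2010.
\bibitem{OS} S. Oum and P. Seymour. Testing branch-width. \emph{J. Combin. Theory Ser. B} 97, 2007.
\bibitem{OSo} S. Oum and M. Soko{\l}owski. Polynomial-size encoding of all cuts of small value in integer-valued symmetric submodular functions. arXiv:2603.10710, 2026.
\bibitem{Qin} Z. Qin, A. Lidiak, Z. Gong, G. Tang, M. B. Wakin and Z. Zhu. Error analysis of tensor-train cross approximation. NeurIPS, 2022.
\bibitem{RS} N. Robertson and P. Seymour. Graph minors XIII. The disjoint paths problem. \emph{J. Combin. Theory Ser. B} 63, 1995.
\end{thebibliography}

\end{document}
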